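\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title[The dimension of tropical restricted Boltzmann machines]{Every Binary Tropical Restricted Boltzmann Machine Has the Expected Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The number of parameters of a neural network bounds the dimension of the set of functions that it computes on given inputs, but on structured inputs this bound need not be attained. We study this question for ReLU networks with one hidden layer on the Boolean cube. With a linear skip connection and unit output weights, these networks form the tropical restricted Boltzmann machine. For every number $n$ of inputs and every number $k$ of hidden neurons, we prove that this model has dimension exactly $\min\{nk+n+k,\,2^n-1\}$ modulo constants. This settles a conjecture of Cueto, Morton and Sturmfels, with no exceptional cases. We also prove the corresponding formula for categorical inputs and hidden units with many states, that is, for maxout networks, when the input alphabets are bounded and $n$ is large.
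\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{sec:intro}

A neural network with $n$ binary inputs and one output computes a vector in $\R^{2^n}$. As the parameters vary, these vectors sweep out a set whose dimension measures how many of the parameters are effective. We consider the set $\T_{n,k}$ of all functions on $\{0,1\}^n$ of the form
\begin{equation}\label{eq:model}
 f_0+\sum_{j=1}^k\max\{0,f_j\},\qquad f_0,\ldots,f_k\text{ affine}.
\end{equation}
This set is a finite union of polyhedral cones, and its dimension is at most $\min\{(k+1)(n+1),2^n\}$.

Replacing $\max\{0,f_j\}$ by $\log(1+e^{f_j})$ gives the unnormalized log-probabilities of the \emph{restricted Boltzmann machine} (RBM) with $n$ visible and $k$ hidden units. For this reason, the quotient of $\T_{n,k}$ by the constant functions is called the \emph{tropical RBM}. It was introduced by Cueto, Morton and Sturmfels, who conjectured that it always has the dimension predicted by counting parameters \cite[Conjecture 2.2]{CMS10}.

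The approach of \cite{CMS10} is to make each neuron active on a Hamming ball of radius one. This proves the conjecture for small $k$ using error-correcting codes, for large $k$ using covering codes, and for all $k$ when $n+1$ is a power of two. The best packings and coverings have density tending to $1$ \cite{KP88}, but codes do not close the gap around the critical width $2^n/(n+1)$. For example, the $5$-cube holds only four disjoint balls, and seven are needed to cover it.

Mont\'ufar and Morton \cite{MM17} later proved the weaker statement that the RBM itself has the expected dimension. Their proof passes through the secant varieties of $(\mathbb P^1)^n$ \cite{CGG11}, and they note that it leaves the tropical conjecture unsettled. See \cite{Mon18} for a survey. Our main result proves the conjecture in full.

\begin{theorem}\label{thm:main}
For all $n\ge1$ and $k\ge0$,
\[\dim\T_{n,k}=\min\{(k+1)(n+1),\,2^n\}.\]
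Equivalently, the tropical RBM has dimension $\min\{nk+n+k,\,2^n-1\}$.
\end{theorem}

In the study of ReLU networks, the number of independent ways in which the parameters can change the network function is called the \emph{functional dimension} \cite{GLMW22}. Its maximum is known for most architectures when the inputs range over all of $\R^n$ \cite{GM26}. On the cube the inputs are prescribed and satisfy many affine relations. Theorem \ref{thm:main} shows that, for one hidden layer, these relations cost nothing.

\begin{cor}\label{cor:plain}
Let $n,k\ge1$. The functions $c+\sum_{j=1}^ka_j\max\{0,f_j\}$ computed on $\{0,1\}^n$ by ReLU networks of architecture $(n,k,1)$ form a set of dimension $\min\{k(n+1)+1,\,2^n\}$.
\end{cor}

The method is not specific to binary variables. On a product of finite sets, the role of the affine functions is played by the \emph{additive} functions $\sum_i g_i(x_i)$. A hidden unit with $r$ states becomes a maximum of $r$ additive functions. The resulting \emph{tropical discrete RBM} was studied in \cite{MM15}, again with the help of codes.

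\begin{theorem}\label{thm:discrete}
For every $q\ge2$ there is an $n_0$ with the following property. Let $n\ge n_0$, let $X$ be a product of $n$ sets of sizes $q_i\in[2,q]$, and put $N=1+\sum_i(q_i-1)$. For any $k\ge0$ and any integers $r_1,\ldots,r_k\in[2,2^{n/2}]$, the functions
\[f_0+\sum_{j=1}^k\max\{f_{j,1},\ldots,f_{j,r_j}\},\qquad f_0,\ f_{j,i}\text{ additive on }X,\]
form a set of dimension $\min\{N(1+\sum_j(r_j-1)),\,|X|\}$.
\end{theorem}

\begin{remark}
The dimension of a tropical model is a lower bound for that of the probability model \cite{CMS10,MM15}. Thus Theorem \ref{thm:main} recovers the result of \cite{MM17} without secant varieties, and the discrete RBMs corresponding to Theorem \ref{thm:discrete} have the expected dimension as well. Some hypothesis in Theorem \ref{thm:discrete} is necessary, since one hidden unit with three states on four bits is defective \cite{CGG11}.
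\end{remark}

The proof arranges the inputs in an array with few rows and many columns. Each neuron is made responsible for $n+1$ inputs, which lie in or next to its own columns. The difficulty is that $n+1$ usually does not divide the size of a column. We resolve it by letting some neurons straddle two consecutive columns of a Gray code. The load can then be balanced exactly in a fractional sense, and a matching argument removes the fractions.

Section \ref{sec:prelim} fixes notation and recalls how dimension is computed from slicings. Section \ref{sec:lemmas} develops the rank criterion and the balancing argument. In Section \ref{sec:proof} we deduce Theorem \ref{thm:main} and Corollary \ref{cor:plain} from a key lemma, which is proved in Section \ref{sec:key}. Section \ref{sec:other} treats categorical inputs and maxout units.

\section{Notation and Background}\label{sec:prelim}

\subsection{Product sets and faces}
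A \emph{product set} is a set $X=\prod_i\{0,\ldots,q_i-1\}$ with all $q_i\ge2$. Two points are \emph{adjacent} if they differ in exactly one coordinate. The space $\A(X)$ of additive functions has dimension $N=1+\sum_i(q_i-1)$. For the cube, it is the space of affine functions and $N=n+1$.

A set $P\subset X$ is \emph{affinely independent} if restriction $\A(X)\to\R^P$ is onto, and an \emph{affine basis} if restriction is bijective. For example, a point together with all points adjacent to it is an affine basis.

A \emph{face} is a product $F=\prod_iF_i$ of nonempty subsets of the factors. A \emph{neighbor} of $F$ is a face $G$ obtained by replacing one factor $F_\ell$ with a singleton $\{a\}$, where $a\notin F_\ell$. We write $\chi_G$ for the additive function that equals $1$ when coordinate $\ell$ is $a$, and $0$ otherwise. There are $N-\dim\A(F)$ neighbors, and they are pairwise disjoint.

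\subsection{Slicings}
A \emph{slicing} is a set $C=\{f>0\}$ with $f\in\A(X)$. After subtracting a small constant, we may assume that $f$ has no zero on $X$. Put
\[T(C)=\{\one_C\,g: g\in\A(X)\}\subset\R^X.\]
Suppose that $f_1,\ldots,f_k$ have no zeros and define slicings $C_1,\ldots,C_k$. Near this parameter, \eqref{eq:model} agrees with a linear map onto $T(X)+\sum_jT(C_j)$. Hence, as in \cite{CMS10} (see also \cite{Dra08}),
\begin{equation}\label{eq:rank}
 \dim\T_{n,k}\ge\dim\bigl(T(X)+T(C_1)+\cdots+T(C_k)\bigr).
\end{equation}

\begin{defn}
Let $K=\lceil|X|/N\rceil$. A \textbf{complete family} for $X$ is a sequence of slicings $C_1,\ldots,C_K$ such that $C_1=X$ and
\[\dim\bigl(T(C_1)+\cdots+T(C_j)\bigr)=\min\{jN,|X|\}\qquad(1\le j\le K).\]
\end{defn}

\subsection{Rows, columns and levels}
We will split the coordinates as $X=Y\times V$. Elements of $Y$ are \emph{columns} and elements of $V$ are \emph{rows}. Put $D=\dim\A(V)$ and $s=N-D$, so that every column is adjacent to $s$ others.

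We also fix a nonconstant integer-valued \emph{height} $h\in\A(V)$. Its \emph{levels} are the sets $V_t=\{h=t\}$, and the notation $V_{\le t}$, $V_{>t}$ and so on has the evident meaning. The level of a point $(y,v)$ is $h(v)$. Functions on $Y$ or on $V$ are regarded as functions on $X$.

\section{Supporting lemmas on slicings}\label{sec:lemmas}

\subsection{A rank criterion}
We first describe the behavior of a neuron within one column.

\begin{defn}\label{def:profile}
A \textbf{profile} is a triple $(U,P,E)$ of sets of rows, with $P,E\subset U$, together with a \textbf{root} $p_0\in P$. Writing $t=h(p_0)$, we require the following.
\begin{enumerate}
\item[(P1)] There is a $\varphi\in\A(V)$ with $U=V_{>t}\cup\{v\in V_t:\varphi(v)>0\}$. Within each level, $\varphi$ is strictly larger on the rows of $E$ than on the other rows.
\item[(P2)] For each $p\in P\setminus\{p_0\}$ there is a $g_p\in\A(V)$ that equals $1$ at $p$ and vanishes on $P\setminus\{p\}$ and on $U\cap V_{<h(p)}$.
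\item[(P3)] We have $E\subset V_{>t}$. For each $p\in P\setminus\{p_0\}$, we have $E\subset V_{\ge h(p)}$, and $g_p$ is constant on $E\cap V_{h(p)}$.
\end{enumerate}
\end{defn}

For example, if the highest level is a single row $v^*$, then $(\{v^*\},\{v^*\},\emptyset)$ is a profile. We call it the \emph{apex profile}.

\begin{defn}
A \textbf{unit} consists of a profile, a face $F\subset Y$, and an affinely independent set $B\subset F$. Its \textbf{slots} are the following subsets of $X$:
\[\{(b,p_0)\}\quad(b\in B),\qquad F\times\{p\}\quad(p\in P\setminus\{p_0\}),\qquad G\times E\quad(G\text{ a neighbor of }F).\]
Slots of the first kind are \textbf{root} slots. Those of the first two kinds are \textbf{inner}, and the others are \textbf{outer}.
\end{defn}

If $P$ and $B$ are affine bases of $V$ and $F$, the unit has exactly $N$ slots, and we call it \emph{full}.

\begin{defn}
A \textbf{seating} of a sequence of units $u_1,u_2,\ldots$ selects a point, called a \textbf{seat}, from each of some of their slots. The seats must be distinct, and for $i<j$ no inner seat of $u_i$ may lie in the set $F\times U$ belonging to $u_j$.

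The seating is \textbf{complete} if every point of $X$ is a seat, at most one unit has fewer than $N$ seats, and $u_1$ has $N$ seats, $F=Y$ and $U=V$.
\end{defn}

Apart from being distinct, the outer seats are unconstrained within their slots. This freedom comes from multilinearity of the determinant, in the spirit of Rado's theorem on independent transversals \cite{Rad42}. Neurons supported on a face were used in \cite{MR17}; ours gain one more dimension from each neighboring face.

\begin{lem}\label{lem:seating}
Given a seating, one can choose a slicing $C$ for each unit, and a function in $T(C)$ for each seat of that unit, so that all the chosen functions are linearly independent. Moreover, the column of every point of $C$ is within Hamming distance $2(\max h-\min h)$ of $F$. A complete seating yields a complete family.
\end{lem}

\begin{proof}
\emph{The slicings.} Fix a unit. We may assume that $\varphi$ has no zeros. Let $\psi\in\A(X)$ be a small generic perturbation of a small positive multiple of $\varphi$. Then $\psi$ is injective, $|\psi|<1/4$, $\psi$ has the sign of $\varphi$, and $\psi(y,v)>\psi(y',v')$ whenever $\varphi(v)>\varphi(v')$. Define
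\[f=h-t+\psi-\sum_G\beta_G\chi_G,\qquad C=\{f>0\},\]
where $G$ runs over the neighbors of $F$ and the $\beta_G$ are chosen as follows.

If the slot $G\times E$ has no seat, take $\beta_G\ge1$ so large that $\chi_G$ vanishes on $C$. If it has a seat at level $\tau$, put $\Gamma_G=G\times(E\cap V_\tau)$. Take a point $z_G\in\Gamma_G$, to be specified later, and set
\[\beta_G=\tau-t+\psi(z_G)-\eta\]
with $\eta>0$ sufficiently small. Then $\beta_G>\tau-t-1/4\ge3/4$, which gives the bound on distances. By (P1), we also have $C\cap(F\times V)=F\times U$.

Consider a point of level at most $\tau$ at which $\chi_G=1$. If $\chi_{G'}=1$ there for a second neighbor $G'$, then
\[f<(\tau-t)+\tfrac14-(\tau-t-\tfrac14)-\tfrac34<0.\]
Otherwise the point lies in $G\times V$, where $f=h-\tau+\psi-\psi(z_G)+\eta$. Using (P1), we conclude that
\begin{equation}\label{eq:outer}
 C\cap\{\chi_G=1\}\cap\{h\le\tau\}=\{x\in\Gamma_G:\psi(x)\ge\psi(z_G)\}.
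\end{equation}

\emph{The functions.} To the seat in $G\times E$ attach $\one_C\chi_G$. To a root seat $(b,p_0)$ attach $\one_Cg_b$, where $g_b\in\A(Y)$ is $1$ at $b$ and $0$ on the rest of $B$. To the seat in $F\times\{p\}$ attach
\[\one_C\Bigl(g_p-c_p\sum_G\chi_G\Bigr).\]
Here the sum is over the neighbors whose seat has level $h(p)$, and $c_p$ is the constant in (P3).

By \eqref{eq:outer} and (P3), the function of an inner seat agrees with $\one_{F\times U}\,g_b$ or $\one_{F\times U}\,g_p$ on all levels up to that of the seat. Hence, by (P2) and \eqref{eq:outer}, every function vanishes below the level of its seat.

\emph{Independence.} Form the square matrix whose rows are the functions of all the units, evaluated at all the seats. It is block triangular with respect to levels, so it suffices to make each diagonal block nonsingular.

In the block of level $\tau$, the rows of inner seats do not depend on the points $z_G$, and the row of an outer seat depends only on its own $z_G$. As $z_G$ varies, the indicators of the sets \eqref{eq:outer} span all functions supported on $\Gamma_G$. In particular, their span contains the indicator of the seat itself. By multilinearity, some choice of the points $z_G$ makes the block nonsingular, provided that the block is nonsingular when each outer row is replaced by the indicator of its seat.

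After this replacement, only the submatrix of inner seats matters. It is block triangular with respect to the order of the units, by the definition of a seating. Within one unit, $g_p$ is $1$ at its own seat and $0$ at all other inner seats, while the $g_b$ give an identity matrix on the root seats. So the submatrix is nonsingular.

Finally, suppose that the seating is complete. The first unit has $C=X$, and the chosen functions are a basis of $\R^X$. If some unit has fewer than $N$ seats, list its slicing last, or discard it if it has no seats. The result is a complete family.
\end{proof}

\subsection{Fractional seatings}

\begin{defn}
A \textbf{ladder} is a sequence of profiles $\pi_j=(U_j,P_j,E_j)$, $1\le j\le J$, such that:
\begin{enumerate}
\item each $P_j$ is an affine basis of $V$, and $P_i\cap U_j=\emptyset$ for $i<j$;
\item $U_1=V$ and $V\setminus P_1=E_1\supset E_2\supset\cdots\supset E_J$;
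\item there is a row $w\in E_1$, lying in no $U_j$ with $j\ge2$, such that
\[\pi_1'=\bigl(V\setminus\{p_0\},\ (P_1\setminus\{p_0\})\cup\{w\},\ E_1\bigr)\]
is a profile for some choice of root. Here $p_0$ is the root of $\pi_1$.
\end{enumerate}
\end{defn}

Fix a ladder. Consider a sequence of units that begins with one unit of profile $\pi_1$ and $F=B=\{y\}$ for each column $y$. The remaining units are to be full, with profiles among $\pi_2,\ldots,\pi_J$. At most one of the remaining units is designated \emph{short}. A short unit may instead have the apex profile, provided that $v^*\notin P_1\cup\{w\}$.

A \emph{loading} assigns to each slot a nonnegative weight on each column that the slot meets. An inner slot meets a column in at most one point, so its weights sit on points. We require the following.
\begin{enumerate}
\item[(L1)] Every slot has total weight $1$, except that slots of the short unit have total weight at most $1$.
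\item[(L2)] Every column receives total weight $|V|$.
\item[(L3)] No inner slot puts weight on the set $F\times U$ of a later unit.
\end{enumerate}

For a given column $y$, let $\iota(S)$ be the weight that inner slots put on $\{y\}\times S$. Let $o_j$ be the weight that outer slots of units with profile $\pi_j$ put on $y$. By (L2), the following two inequalities are equivalent:
\begin{equation}\tag{$H_j$}
 \iota(E_j)+\sum_{i\ge j}o_i\le|E_j|,
 \qquad\qquad
 |V\setminus E_j|\le\iota(V\setminus E_j)+\sum_{i<j}o_i.
\end{equation}

\begin{lem}\label{lem:rounding}
If a loading satisfies $(H_2),\ldots,(H_J)$ in every column, then there is a complete seating. Its units have the same faces as those of the loading, except for the first unit.
\end{lem}

\begin{proof}
Condition $(H_1)$ holds because every point of $Y\times P_1$ has inner weight $1$. By (L1) and (L3), no point has inner weight greater than $1$.

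In each column, spread the weights $o_J,o_{J-1},\ldots,o_1$, in this order, over the rows of $E_J,E_{J-1},\ldots,E_1$, without letting any point exceed weight $1$. This is possible because the sets are nested and $(H_j)$ holds. By (L2), every point ends with weight exactly $1$.

We now have a fractional matching between slots and points. Every fractional matching in a bipartite graph is a convex combination of matchings \cite[Chapter 18]{Sch03}. Each matching in such a combination covers all points, and all slots of the units that are not short. By (L3), it is a seating.

It remains to give the first unit the face $Y$. Let $y_0$ be its column, let $p_0$ be the root of $\pi_1$, and let $y$ be adjacent to $y_0$. The point $(y,w)$ must be an outer seat of a unit of profile $\pi_1$. All outer slots of this profile in column $y$ are the same set $\{y\}\times E_1$. After exchanging two seats in each such column, we may therefore assume that the outer seats of the first unit are the points $(y,w)$.

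For each $y$ adjacent to $y_0$, change the profile of the unit at $y$ from $\pi_1$ to $\pi_1'$. This unit takes the seat $(y,w)$ and releases $(y,p_0)$. Give the first unit the face $Y$, and let its set $B$ consist of $y_0$ and the columns adjacent to $y_0$. It takes the released points as root seats.

The inner seats of the first unit avoid the set $F\times U$ of every other unit. The new inner seats $(y,w)$ avoid the sets $F\times U$ of all later units. So we have a complete seating.
\end{proof}

\subsection{Balancing the columns}\label{subsec:path}
Write $|V|/N=e+\alpha$, where $e\ge1$ is an integer. We assume one of the following:
\begin{itemize}
\item $1\le\alpha<2$, and the ladder has length $J=e+3$;
\item $\alpha=1-1/\nu$ for an integer $\nu\ge2$, and the ladder has length $J=e+2$.
\end{itemize}
List the columns $y_1,\ldots,y_M$ in reflected Gray code order, so that consecutive columns are adjacent. When $Y$ is a cube, the step from $y_i$ to $y_{i+1}$ changes the first coordinate for every odd $i$.

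We define units with $B=F$, each with a weight function $\mu$ on $Y$ supported in $F$. For each $j\le e$ and each column $y$, take a unit of profile $\pi_j$ with $F=\{y\}$ and $\mu(y)=1$. Next, for $u=1,\ldots,\lceil M\alpha\rceil$, take a unit with
\[\mu(y_i)=\text{the length of }[u-1,u]\cap[(i-1)\alpha,i\alpha],\]
and let $F$ be the support of $\mu$. The last of these units is short.

The open interval $(u-1,u)$ contains at most one multiple $i\alpha$. If it contains one, the unit gets profile $\pi_{e+1}$ when $i$ is even and $\pi_{e+2}$ when $i$ is odd. Its face is then $\{y_i,y_{i+1}\}$, or $\{y_M\}$ if $i=M$. If the interval contains no multiple, which cannot happen when $\alpha=1-1/\nu$, the face is a single column and the unit gets profile $\pi_{e+3}$. Since $\alpha<2$, units with the same profile have disjoint faces. Order the units by profile.

Each root slot receives weight $\sum_y\mu(y)$. Each other inner slot puts weight $\mu(y)$ on column $y$. For each $y\in F$, the outer slot $G\times E$ puts weight $\mu(y)$ on the unique column of $G$ adjacent to $y$. We call these weights the \emph{path loading}.

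\begin{lem}\label{lem:path}
The path loading satisfies \textup{(L1)--(L3)}. In every column $y$:
\begin{enumerate}
\item[(a)] $o_j\le s$ for all $j$;
\item[(b)] each unit puts inner weight at least $\mu(y)$ on each row of its set $P$;
\item[(c)] the units with profiles $\pi_i$, $i\le\min\{e,j-1\}$, contribute $\min\{e,j-1\}N$ to the right side of the second form of $(H_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition (L1) is immediate. Condition (L3) follows from the definition of a ladder and the disjointness of the faces within each profile.

For (L2), we claim that a unit puts on column $y$ the total weight
\begin{equation}\label{eq:load}
 D\mu(y)+\sum_{y'\text{ adjacent to }y}\mu(y').
\end{equation}
This is clear if $y\notin F$ or $F=\{y\}$. If $F=\{y,y'\}$, then $\mu(y)+\mu(y')=1$, and the weight is $1+(D-1)\mu(y)=D\mu(y)+\mu(y')$, as claimed. The functions $\mu$ add up to the constant $e+\alpha=|V|/N$. Summing \eqref{eq:load} over the units therefore gives $(D+s)|V|/N=|V|$.

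Within one profile the functions $\mu$ add up to at most $1$, which gives (a). Part (b) holds by construction. For (c), a profile $\pi_i$ with $i\le e$ has $o_i=s$ and inner weight $D$ in each column, and $P_i\cap E_j=\emptyset$ when $i<j$.
\end{proof}

We will often use the following ladders. Say that a level $V_t$ \emph{spans} if every additive function vanishing on it is a multiple of $h-t$. It then contains $D-1$ affinely independent rows.

\begin{lem}\label{lem:thin}
Let $\pi_1$ and $\pi_1'$ be profiles of the form required in a ladder, with $P_1\cup\{w\}\subset V_{\le2}$ and $V_2\not\subset P_1\cup\{w\}$. Suppose that $V_3,\ldots,V_{J+1}$ span and that $|V_j|\ge D$ for $3\le j\le J$. Then $\pi_1$ extends to a ladder in which, for $j\ge2$, the root of $\pi_j$ lies in $V_j$, the rest of $P_j$ lies in $V_{j+1}$, and $E_j=V_{\ge j+2}$.
\end{lem}

\begin{proof}
For $j=2,\ldots,J$ in turn, choose a root $p\in V_j\setminus(P_{j-1}\cup\{w\})$. Add $D-1$ affinely independent rows of $V_{j+1}$ to form $P_j$, and put $U_j=\{p\}\cup V_{>j}$. Condition (P1) holds with $\varphi$ equal to $1$ minus the Hamming distance to $p$. The remaining conditions are immediate.
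\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

Theorem \ref{thm:main} and Corollary \ref{cor:plain} rest on the following lemma, whose proof occupies Section \ref{sec:key}.

\begin{lem}\label{lem:key}
For every $n\ge1$, the cube $X=\{0,1\}^n$ has a complete family.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The upper bound is the parameter count. Let $C_1=X,C_2,\ldots,C_K$ be a complete family, and put $C_j=\emptyset$ for $j>K$. Applying \eqref{eq:rank} to $C_2,\ldots,C_{k+1}$ gives the lower bound.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:plain}}]
After rescaling we may take $a_j\in\{0,\pm1\}$, which gives the upper bound. As in \eqref{eq:rank}, any $k$ slicings give the lower bound $\dim(\R\one+\sum_jT(C_j))$. If $kN\ge2^n$, use a complete family, padded with empty slicings.

Otherwise, take the first $k$ slicings of a complete family. Choose a point $x$ whose indicator lies outside $W=\sum_{j\le k}T(C_j)$, and replace $C_1=X$ by the slicing $X\setminus\{x\}$. Since
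\[\R\one+T(X\setminus\{x\})=T(X)+\R\one_{\{x\}},\]
the resulting space is $W+\R\one_{\{x\}}$. It has dimension $kN+1$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

Throughout this section $N=n+1$, $V=\{0,1\}^d$ and $Y=\{0,1\}^s$, so that $D=d+1$ and $s=n-d$. We write a row as the list of its nonzero coordinates. For example, $124$ is the row with $v_1=v_2=v_4=1$ and all other coordinates zero.

In Cases 1--3 we have $d\ge5$ and use the height
\[h(v)=v_1+v_2+v_3+2(v_4+\cdots+v_d).\]
Call the first three coordinates \emph{light} and the others \emph{heavy}. The level sizes are the coefficients of $(1+z)^3(1+z^2)^{d-3}$, which give these values of $|V_{\le t}|$:
\[
\begin{array}{c|ccccc}
 &t=2&t=3&t=4&t=5&t=6\\\hline
 d=5&9&16&23&28&31\\
 d=6&10&20&32&44&54\\
 d=7&11&24&42&64&86\\
 d=8&12&28&53&88&128
\end{array}
\]
For fixed $t$, the fraction $|V_{\le t}|/2^d$ does not increase with $d$.

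The level $V_t$ spans whenever $2\le t\le2d-5$. Indeed, its rows have two consecutive numbers of heavy coordinates. Some row has one or two light coordinates, and some row has a nonempty proper subset of the heavy coordinates. By exchanging coordinates in these rows, we see that an affine function vanishing on $V_t$ has equal light coefficients and equal heavy coefficients. Comparing rows with different numbers of heavy coordinates then shows that it is a multiple of $h-t$.

Let $P_1$ consist of the root $\emptyset$ and the rows $1,\ldots,d$. Put $U_1=V$, $E_1=V\setminus P_1$ and $w=12$. Note that $E_1\cap V_2=\{12,13,23\}$. Then $\pi_1$ is a profile, with $\varphi=1+v_1+v_2+v_3$ and $g_i=v_i$. So is $\pi_1'$, with root $1$, the same $\varphi$, and
\[g_{12}=\sum_iv_i-1,\qquad g_2=v_2-g_{12},\qquad g_i=v_i\quad(i\ge3).\]
By Lemmas \ref{lem:seating} and \ref{lem:rounding}, in Cases 1--3 it suffices to extend $\pi_1$ to a ladder and find a loading that satisfies $(H_2),\ldots,(H_J)$.

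\subsection{Case 1: $N\ge33$}
Choose $d\ge7$ with $2N\le2^d<4N$. We use the path loading with $1\le\alpha<2$, so that $e\in\{1,2\}$ and $J\le5$. The levels $V_3,\ldots,V_6$ span, and each of $V_3,V_4,V_5$ has at least $3(d-3)\ge D$ rows. Take the ladder of Lemma \ref{lem:thin}, for which $V\setminus E_j=V_{\le j+1}$.

Since $\iota(E_J)=0$, Lemma \ref{lem:path}(a) shows that $(H_J)$ holds whenever $|E_J|\ge s$. For the other conditions we use Lemma \ref{lem:path}(c).

If $e=1$, then $2^d/3<N\le2^d/2$. We have $|V_{\le4}|\le\frac{42}{128}2^d<N$, which gives $(H_2)$ and $(H_3)$. Also $|E_4|\ge2^d/2\ge s$.

If $e=2$, then $2^d/4<N\le2^d/3$. We have $|V_{\le3}|\le\frac{24}{128}2^d<N$ and $|V_{\le5}|\le2^d/2<2N$, which give $(H_2)$, $(H_3)$ and $(H_4)$. Finally, $|E_5|=42\ge s$ when $d=7$, and $|E_5|\ge2^d/2\ge s$ when $d\ge8$.

\subsection{Case 2: $13\le N\le32$}
Take $d=6$ and the profiles in the following table. The root of $\pi_j$ is any row of $S_j$, and $U_j=S_j\cup V_{>j}$. Direct evaluation shows that $S_j=\{v\in V_j:\varphi(v)>0\}$.
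{\small
\[
\begin{array}{c|l|l|l|c}
j&S_j=P_j\cap V_j&P_j\setminus S_j\subset V_{j+1}&\varphi&E_j\\\hline
2&13,23&123,24,34,35,36&v_3&V_{\ge4}\\
3&14,15,16,26&45,124,134&2v_1+v_2+2v_4+2v_5+3v_6-3&V_{\ge5}\\
4&234,235,236,126,136,56&1234&6-4v_1-5v_4-4v_5-v_6&V_{\ge5}\\
5&345,346,356,156,256,1236&1245&4v_3+v_4+5v_5+6v_6-9&V_{\ge6}\\
6&2345,2346,2356,1256,1356,456&1456&2-v_1-v_4&V_{\ge7}
\end{array}
\]
}

To see that each $P_j$ is an affine basis, let $c_0+\sum_ic_iv_i$ vanish on it.
\begin{itemize}
\item For $j=2$, the rows $13,23,123$ give $c_1=c_2=0$. The rows $24,34$ then give $c_3=0$, and all the coefficients vanish.
\item For $j=3$, the rows $14,124,134$ give $c_2=c_3=0$, and the rows $16,26$ give $c_1=0$. The rows $14,15,16,45$ then force the rest to vanish.
\item For $j\ge4$, the first five rows of $S_j$ give $c_1=c_2=c_3$ and $c_4=c_5=c_6$. The sixth makes the function a multiple of $h-j$, and the remaining row makes it zero.
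\end{itemize}

Condition (P2) holds because $U_j\cap V_{\le j}=S_j\subset P_j$. For $j\ge4$, the row $p\in P_j\cap V_{j+1}$ has $g_p=h-j$, which gives (P3). For $j=2,3$ that condition is immediate. Each $S_j$ avoids $P_{j-1}\cup\{w\}$, so we have a ladder. For $j=2,\ldots,6$, the numbers $|V\setminus E_j|$ are $20,32,32,44,54$.

Use the path loading with $1\le\alpha<2$, and the first $J=e+3$ profiles. Then $\iota(E_J)\le1$, so $(H_J)$ holds whenever $s+1=N-6\le|E_J|$. The other conditions follow from Lemma \ref{lem:path}(b) and (c), as follows.

If $22\le N\le32$, then $e=1$ and $N-6\le32$. Condition $(H_2)$ holds since $20\le N$. The units of profiles $\pi_2,\pi_3,\pi_4$ put inner weight at least $7\alpha-1$ on $V_{\le4}$. Hence $(H_3)$ follows from
\[N+7\alpha-1=N+448/N-8>32.\]

If $17\le N\le21$, then $e=2$ and $N-6\le20$. Condition $(H_2)$ follows from $20\le N+7$. Conditions $(H_3)$ and $(H_4)$ follow from $32\le2N$.

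If $13\le N\le16$, then $e=3$ and $N-6\le10$. Conditions $(H_2)$, $(H_3)$ and $(H_4)$ follow from $20\le N+7$, $32\le2N+7$ and $32\le3N$. In each column, the functions $\mu$ of profiles $\pi_4$ and $\pi_5$ add up to at least $\alpha-1$. Both $P_4$ and $P_5$ have at least six rows in $V_{\le5}$. Hence $(H_5)$ follows from
\[3N+6(\alpha-1)=3N+384/N-24>44.\]

\subsection{Case 3: $9\le N\le12$}
Take $d=5$. The levels $V_3,V_4,V_5$ span and $|V_3|=|V_4|=7$, so Lemma \ref{lem:thin} gives a ladder with $J=4$. Here $|V\setminus E_2|=16$, $|V\setminus E_3|=23$ and $|E_4|=4$. We describe a face of $Y$ by a word whose free coordinates are marked \texttt{*}.

\medskip\noindent\emph{$N=11$ and $N=12$.}
Use the path loading with $e=2$, and $\alpha=10/11$ or $\alpha=2/3$, respectively. Condition $(H_2)$ follows from $16\le N+6$. Two consecutive multiples of $\alpha$ are never both integers, and neither $\alpha$ nor $(M-1)\alpha$ is an integer when $N=11$. So for $N=11$ every column lies in a face with two columns, whose unit puts root weight $1$ on $V_{\le4}$. Thus $(H_3)$ follows from $23\le2N+1$ when $N=11$, and from $23\le2N$ when $N=12$.

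The faces of profile $\pi_4$ are all edges in the first coordinate direction, so their outer slots use only the other $s-1$ directions. Hence $o_4\le(s-1)\alpha<4$, which is $(H_4)$.

\medskip
For $N=9$ and $N=10$, begin with one unit of each profile $\pi_1,\pi_2,\pi_3$ at every single column, with weight $1$ on each slot. These units put weight $3N$ on each column. They already give $(H_2)$ and $(H_3)$, because $16\le N+6+1$ and $23\le2N+6$. We supply the remaining weight $32-3N$ by further units, placing the whole weight of each slot on one column.

\medskip\noindent\emph{$N=9$.}
Here $Y=\{0,1\}^3$, and each column needs weight $5$. Take units of profile $\pi_4$ on the edges \texttt{*00}, \texttt{*01}, \texttt{*10}, \texttt{*11}. Follow them by a short apex unit with $F=Y$ and $B=\{\texttt{100},\texttt{001},\texttt{010},\texttt{011}\}$.

Each of the four edges is the set of columns of five inner slots that are not root slots, and of two outer slots. Place three of these seven slots on the endpoint that belongs to the set $B$ of the apex unit, and four on the other endpoint. Together with the root slots, every column gets weight $5$. Moreover, $\iota(E_4)+o_4\le1+2$, so $(H_4)$ holds.

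\medskip\noindent\emph{$N=10$.}
Here $Y=\{0,1\}^4$, and each column needs weight $2$, so $(H_4)$ is automatic. Take the following units in order. The first three have profile $\pi_4$.
\begin{itemize}
\item A unit with $F=Y$ and $B=\{\texttt{0100},\texttt{0101},\texttt{0110},\texttt{1100},\texttt{1000}\}$. Place its other five slots on \texttt{0101}, \texttt{0111}, \texttt{0111}, \texttt{1001}, \texttt{1101}.
\item A full unit with face \texttt{00**}. Place two of its eight inner slots on each column of the face, and its outer slots on \texttt{1000} and \texttt{0100}.
\item A full unit with face \texttt{1*1*}. Place its inner slots in the same way, and its outer slots on \texttt{0110} and \texttt{1100}.
\item A short apex unit with $F=Y$ and $B=\{\texttt{1001},\texttt{1101}\}$.
\end{itemize}
Every column is used twice. The first unit puts no weight on either square, so (L3) holds.

\subsection{Case 4: $N\le8$}
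For $n=1,3,7$, the Hamming code partitions the cube into balls of radius one. Each ball is a slicing and an affine basis. Replacing the first ball by $X$ gives a complete family, as in \cite{CMS10}. For $n=2$, take $X$ and a single vertex.

For $n=4,5,6$, take $V=\{0,1\}$ and $h(v)=v$. Table \ref{tab:small} lists units with the profile $U=P=V$, $E=\{1\}$, whose root is the row $0$. Their root seats form the sets $B\times\{0\}$. All other seats lie in row $1$, and the table gives their columns. The final line for each $n$ is an apex unit, whose seats form the set $B\times\{1\}$.

\begin{table}[ht]
\centering\footnotesize\ttfamily
\begin{tabular}{c|c|l|c|l}
$n$&$F$&$B$&\textrm{inner seat}&\textrm{outer seats}\\\hline
$4$&***&011 010 110 100&011&\\
&1*1&101 111&111&001 100\\
&00*&000 001&000&101 010\\
&110&110&\textrm{(apex)}&\\\hline
$5$&****&0110 0010 1010 1011 1001&0110&\\
&11**&1101 1111 1110&1101&0100 1010\\
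&0**1&0011 0111 0101&0111&1011 0000\\
&**00&0100 1100 1000&1100&0010 1001\\
&000*&0000 0001&0001&1000 0101 0011\\
&111*&1110 1111&\textrm{(apex)}&\\\hline
$6$&*****&01001 01011 11011 11111 11110 10110&01001&\\
&11*0*&11001 11101 11100&11100&01101 10100 11011\\
&0*1**&00110 01110 01111 01101&00110&11110 01011\\
&*0*11&00011 00111 10111&00011&01111 00101 10110\\
&*0*0*&00001 00101 10101 10100&10101&11101 00111\\
&**0*0&00010 01010 11010 11000&01010&01110 11001\\
&100**&10001 10011 10010&10011&00000 11010 10111\\
&0**00&00100 01100 01000&01100&11000 00010 00001\\
&*0000&00000 10000&10000&01000 00100 10010 10001\\
&11111&11111&\textrm{(apex)}&
\end{tabular}
\normalfont\normalsize
\medskip
\caption{Complete seatings for $n=4,5,6$. The $i$th outer seat belongs to the neighbor obtained by changing the $i$th fixed coordinate of $F$.}
\label{tab:small}
\end{table}

Each set $B$ is listed as a path that changes every free coordinate of $F$ exactly once, so it is an affine basis of $F$. Leaving the apex unit aside, each $B$ consists of the columns of $F$ that lie in no later face, and it contains the column of the inner seat in row $1$. In particular, these sets partition $Y$, so row $0$ is covered exactly once.

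The seats in row $1$ also use every column exactly once. The set $F\times U$ of the apex unit consists of its own seats. Hence the table gives complete seatings, and Lemma \ref{lem:seating} applies. This finishes the proof of Lemma \ref{lem:key}.\qed

\section{Other architectures}\label{sec:other}

The results of Section \ref{sec:lemmas} hold for all product sets. To prove Theorem \ref{thm:discrete}, we construct a complete family and then combine disjoint slicings into maxout units. For the second step we use a theorem of Sauer and Spencer \cite{SS78}: two graphs on $m$ vertices, with maximum degrees $\Delta_1$ and $\Delta_2$, can be placed edge-disjointly on a common vertex set of size $m$ whenever $2\Delta_1\Delta_2<m$.

\begin{lem}\label{lem:spread}
Fix $q$, and let $X$ be as in Theorem \ref{thm:discrete} with $n$ sufficiently large. Put $\rho=\lfloor2^{n/2}\rfloor$. Then $X$ has a complete family in which any $\rho$ consecutive members of $C_2,\ldots,C_K$ are pairwise disjoint.
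\end{lem}

\begin{proof}
Let $V$ be the product of the first $d$ factors, where $d$ is minimal with $|V|\ge2N$. Since $n<N\le qn$, we have $d=\Theta(\log n)$, with constants depending on $q$. Also $|V|/N<2q$. Write $|V|/N=e+\alpha$ with $1\le\alpha<2$, so that $J=e+3\le2q+1$.

Let $h(v)$ be the number of nonzero coordinates of $v$. Put $P_1=V_{\le1}$ and choose any $w\in V_2$. Then $\pi_1$ and $\pi_1'$ are profiles with $\varphi=1$; for the latter, note that $g_w=h-1$.

Exchanging one nonzero coordinate for another shows that $V_t$ spans for $1\le t<d$. For large $n$ we have $J+2\le d$ and $|V_j|\ge\binom d2\ge qd\ge D$ for $2\le j\le J$. So Lemma \ref{lem:thin} gives a ladder. For $2\le j\le J$ and $n$ large,
\[|V\setminus E_j|\le|V_{\le2q+2}|\le(qd)^{2q+2}\le N.\]
By Lemma \ref{lem:path}(c), the path loading satisfies every $(H_j)$. Lemmas \ref{lem:rounding} and \ref{lem:seating} now give a complete family.

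Apart from that of the first unit, each face has at most two columns, and each column lies in at most $J$ of these faces. By Lemma \ref{lem:seating}, two of the slicings $C_2,\ldots,C_K$ can meet only if their faces are within distance $4d$. Hence their intersection graph has maximum degree at most
\[2J(qn)^{4d}=2^{O(\log^2n)}.\]
It has $K-1\ge2^n/(qn)-1$ vertices.

Apply the theorem of Sauer and Spencer to this graph and to the $\rho$th power of a cycle, which has degree $2\rho$. We obtain a cyclic order of the slicings in which any $\rho$ consecutive ones are disjoint. If some unit has fewer than $N$ seats, cut the cycle so that its slicing comes last; otherwise cut it anywhere. The reordered family is still complete.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:discrete}}]
Subtracting $f_{j,1}$ from every argument of the $j$th maximum and adding it to $f_0$ does not change the function. This leaves $N(1+\sum_j(r_j-1))$ parameters, which gives the upper bound.

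For the lower bound, take the family of Lemma \ref{lem:spread}. Write $C_i=\{\gamma_i>0\}$, where $\gamma_i$ is additive and has no zeros. Distribute $\gamma_2,\gamma_3,\ldots$ in order, giving $r_j-1$ consecutive functions to the $j$th hidden unit, together with the zero function. If the list runs out, fill the remaining places with the constant $-1$.

Within each hidden unit the slicings are disjoint. Its maximum therefore equals the sum of the functions $\max\{0,\gamma_i\}$ over the $\gamma_i$ it received. This remains true when those $\gamma_i$ are perturbed slightly. As $f_0$ and the assigned $\gamma_i$ vary, we thus obtain a nonempty open subset of
\[T(C_1)+\cdots+T(C_m),\qquad m=\min\Bigl\{K,\ 1+\sum_j(r_j-1)\Bigr\}.\]
Since the family is complete, this space has the stated dimension.
\end{proof}

\end{document}
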